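# Finite-Time Blow-Up of the Elasticity Shape Gradient Flow in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flow underlying shape gradient methods with the linear elasticity inner product, for the planar Poisson model problem of Etling, Herzog, Loayza and Wachsmuth. Its velocity is generated by normal boundary forces alone, so it has no spurious descent directions. We prove that it can nevertheless break down in finite time. For all admissible elasticity parameters and every smooth right hand side which is negative somewhere, this happens for a nonempty $C^2$-open set of smooth initial domains that are $C^1$-close to a disk. The curvature, the gradient of the state and the distortion of the deformation become unbounded, while the domains stay uniformly Lipschitz. For one explicit right hand side, such initial domains occur in every $C^1$-neighborhood of a global minimizer. For these initial domains, no moving mesh scheme which converges to the flow can keep its meshes uniformly shape regular.

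## 1. Introduction

Many design tasks ask for a domain $\Omega$ minimizing an objective $J(\Omega)$ which depends on the solution of a partial differential equation on $\Omega$. A widely used numerical approach moves the nodes of a mesh along the negative shape gradient $V_\Omega$, the Riesz representative of $-J'(\Omega;\cdot)$ with respect to the bilinear form of linear elasticity; see [1, 21]. Each iteration is then a discretized explicit Euler step for the flow
$$
\partial_t\Phi_t=V_{\Omega_t}\circ\Phi_t,\qquad \Omega_t=\Phi_t(\Omega_0),\qquad \Phi_0=\mathrm{id}. \tag{1.1}
$$

The main practical obstacle is that the mesh tends to degenerate. Etling, Herzog, Loayza and Wachsmuth [6] traced this to spurious descent directions. By the Hadamard structure theorem the continuous shape derivative is a normal boundary force, whereas the discrete one also contains interior and tangential forces. They proposed to admit only deformations generated by normal forces, and in their experiments this restriction removed the degeneration. Other remedies include nearly conformal deformations [15], mesh quality penalties [12] and extensions with minimal deformation rate [3].

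The restriction makes the discrete method imitate (1.1). Whether that protects the mesh depends on a question about (1.1) itself. Does a smooth domain remain smooth, with a deformation of finite distortion, as long as it neither collapses nor touches itself?

Existing convergence results take properties of this kind as hypotheses. The error estimates in [9, 10], for the closely related $H^1$ inner product, presuppose a regular flow on the time interval considered. The results on convergence of discrete shapes in [2, 4] use uniform bounds on the Jacobians of the deformations and on their inverses. The analysis in [19] regularizes the objective. To our knowledge, neither global regularity nor a singularity without change of topology has been established for (1.1).

### Our Contribution

We answer the question in the negative for the model problem of [6] in two dimensions. Call a smooth, simply connected domain *expanding* if the normal force points outward and $\operatorname{div}V_\Omega>0$ along its boundary. Small disks around a point where the right hand side is negative are expanding. We cut a shallow notch into an expanding domain and round off its tip. Theorem 2.4 states that the flow breaks down in a short time whenever the rounding is sharp enough. No symmetry is needed, and the conclusion is stable under $C^2$-perturbations.

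At the breakdown the distortion of $\Phi_t$ is unbounded. Mesh degeneration therefore has a second cause, besides the one found in [6], which is present before any discretization. Corollary 7.3 makes this precise for every scheme that converges to (1.1).

The proof has three main ingredients.

1. *An exact splitting.* The most singular part of $V_\Omega$ is an antiholomorphic field. Up to bounded terms, it shortens the boundary at the rate $\partial_\nu u\,\partial_\nu p$ without turning its tangents, where $u$ and $p$ are the state and the adjoint state. The remainder solves a traction-free problem with Hölder continuous data.
2. *A maximum principle for the curvature.* The Lamé system has no maximum principle. Nevertheless, near an expanding domain the flow propagates an upper bound on the curvature, however sharp the notch is.
3. *A gap between two corner exponents.* The antiholomorphic part sharpens the notch, while the remainder tends to flatten it. Their singular exponents agree to first order in the angle, but the first is strictly larger.

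The complex form of plane elasticity is classical. Its combination with conformal maps for moving boundaries goes back to work on Stokes flow, in particular by Hopper [13]. Howison and Richardson [14] obtained cusps from explicit solutions in that setting. Here the singularity is driven by the coupling to the state equation, and no explicit solution is used. The corner exponent of the traction-free problem is due to Williams [22].

Section 2 introduces the problem and states the main result. Section 3 derives the splitting, and Section 4 collects uniform estimates. The curvature bound is proved in Section 5 and the breakdown in Section 6. Section 7 identifies the quantities that blow up and draws the consequence for meshes. Section 8 concludes.

The notches we use are very sharp, and our constants are not explicit. The result does not conflict with the successful computations in [6].

## 2. Preliminaries

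Let $f\in C^\infty(\mathbb R^2)$. The model problem of [6] reads
$$
\text{Minimize}\quad J(\Omega)=\int_\Omega u\,dx\qquad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega .
$$
All domains are bounded, smooth means $C^\infty$, and the hold-all domain plays no role. The adjoint state solves $\Delta p=1$ in $\Omega$ with $p=0$ on $\partial\Omega$. With the outer normal $\nu$, the shape derivative is
$$
J'(\Omega;W)=-\int_{\partial\Omega}G\,W\cdot\nu\,ds,\qquad G:=\partial_\nu u\,\partial_\nu p .
$$

As in [6], the inner product has Lamé parameters with $\mu>0$ and $\lambda+\mu>0$, and a damping parameter $\delta>0$. Dividing it by $2\mu$ only rescales time. We therefore assume $2\mu=1$ and $\lambda>-1/2$, and put $\sigma(A)=\operatorname{sym}A+\lambda(\operatorname{tr}A)I$. The negative shape gradient $V=V_\Omega$ solves
$$
\operatorname{div}\sigma(DV)=\delta V\ \text{ in }\Omega,\qquad \sigma(DV)\nu=G\nu\ \text{ on }\partial\Omega. \tag{2.1}
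$$
It coincides with the restricted shape gradient of [6, Section 5.1]. The volume expression of the shape derivative [6, Section 3], written in the tensor form of [17], gives
$$
\int_\Omega\sigma(DV):DW\,dx=\int_\Omega\big(S+(fp-u)I\big):DW+Z\cdot W\,dx \tag{2.2}
$$
for all $W\in H^1(\Omega)^2$, where
$$
S=\nabla u\otimes\nabla p+\nabla p\otimes\nabla u-(\nabla u\cdot\nabla p)I,\qquad Z=p\nabla f-\delta V .
$$

**Proposition 2.1.** *For every smooth domain $\Omega_0$, equation (1.1) has a unique maximal solution in the open set $\mathcal O$ of embeddings in $C^{1,1/4}(\overline\Omega_0)^2$. It is defined on an interval $[0,T^*(\Omega_0))$ and is smooth in space and time.*

*Proof.* Pulled back by $\Phi\in\mathcal O$, the state equation, the adjoint equation and (2.2) become elliptic problems in divergence form on $\Omega_0$. Solving them in this order, we see that their coefficients and data depend smoothly on $\Phi$ with values in $C^{0,1/4}$. By Schauder theory, $\Phi\mapsto V_{\Phi(\Omega_0)}\circ\Phi$ is a smooth vector field on $\mathcal O$, and the Picard–Lindelöf theorem applies.

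For the regularity we argue as in [5]. Let $\xi_s$ be the flow of a smooth vector field on $\overline\Omega_0$ which equals the unit tangent on $\partial\Omega_0$. Then $\Phi_t\circ\xi_s$ is the solution with initial value $\xi_s$, so it depends smoothly on $(t,s)$. Hence the curves $\partial\Omega_t$ form a smooth family. It follows that $V$ and $\Phi$ are smooth. ∎

**Definition 2.2.** A smooth, simply connected domain is *expanding* if $G>0$ and $\operatorname{div}V>0$ on its boundary.

**Example 2.3.** (a) Let $f$ be radial with $\int_{B_R}f\,dx<0$. Then $G$ is a positive constant on $\partial B_R$. The solution of (2.1) is $V=c\,\nabla I_0(k|x|)$, where $I_0$ is the modified Bessel function and $k^2=\delta/(1+\lambda)$. Testing (2.1) with $V$ shows $c>0$. Thus $\operatorname{div}V=ck^2I_0(k|x|)>0$, and $B_R$ is expanding.

(b) Let $f$ be arbitrary with $f(x_0)<0$. Then $B_R(x_0)$ is expanding for small $R$. Indeed, $R^{-3}V(x_0+R\,\cdot)$ solves (2.1) on the unit disk, with damping $\delta R^2$ and a normal traction converging smoothly to $-f(x_0)/4$. The problem decouples into the rigid motions, which are divergence free, and their $L^2$-orthogonal complement. On the complement it is uniformly coercive by Korn's inequality. By elliptic regularity this component converges in $C^1$ to the undamped solution, a positive multiple of the identity.

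Given an expanding domain $\Omega_*$ with normal $\nu_*$, let $\mathcal A(\gamma,M)$ be the class of smooth domains $\Omega$ with
$$
\partial\Omega=\{y+h(y)\nu_*(y):y\in\partial\Omega_*\},\qquad \|h\|_{C^1}\le\gamma,\qquad \kappa\le M .
$$
We call $h$ the height function. The curvature $\kappa$ is positive for disks, and no lower bound on it is imposed. For an invertible matrix we write $\operatorname{cond}A=\|A\|\,\|A^{-1}\|$, using the spectral norm.

**Theorem 2.4.** *Let $\Omega_*$ be expanding and $M>0$. There is $\gamma_0>0$ with the following property. Suppose that the height functions of $\Omega^n\in\mathcal A(\gamma_0,M)$ converge uniformly to a function which is not of class $C^1$. Then*
$$
T^*(\Omega^n)\to0 .
$$
*Moreover, for all large $n$ the flow starting from $\Omega^n$ behaves as follows on $[0,T^*(\Omega^n))$.*

*(i) The boundaries remain uniformly Lipschitz normal graphs over $\partial\Omega_*$, the curvature is bounded above, and $V$ is bounded.*

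*(ii) Each of $|\nabla u|$, $-\kappa$ and $\operatorname{cond}D\Phi_t$ is unbounded on the boundary.*

The proof occupies Sections 3–7.

**Corollary 2.5.** *Let $T>0$, and let $B$ be one of the following disks:*

*(a) a sufficiently small disk around a point at which $f$ is negative;*

*(b) the disk $B_{\sqrt2}(0)$ for $f(x)=|x|^2-1$, which is a global minimizer of $J$.*

*Then every $C^1$-neighborhood of $B$ contains a nonempty $C^2$-open set of smooth domains, including real analytic ones, for which $T^*<T$ and (i), (ii) hold.*

*Proof.* In case (a), $B$ is expanding. Let $R$ be its radius and take $M=2/R$. In terms of the polar angle $\varphi$, put
$$
h_n(\varphi)=\gamma'\big(\sin^2(\varphi/2)+n^{-2}\big)^{1/2}.
$$
Then $\|h_n\|_{C^1}\le C\gamma'$ and $h_n''\ge-C\gamma'$. For small $\gamma'>0$, Theorem 2.4 therefore applies to the tail of every smooth sequence $\tilde h_n$ with $\|\tilde h_n-h_n\|_{C^2}<1/n$. Hence the assertion holds on this whole $C^2$-ball once $n$ is large.

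In case (b), all disks $B_R(0)$ with $R<\sqrt2$ are expanding, and we use the same construction with $R$ close to $\sqrt2$. To see optimality, let $\hat u=-\frac1{16}\big((2-|x|^2)^+\big)^2$. This is the state of $B$ extended by zero, and it satisfies $\hat u\le0$ and $-\Delta\hat u\le f$ in $\mathbb R^2$. The maximum principle gives $u\ge\hat u$ in every $\Omega$. Thus $J(\Omega)\ge\int_{\mathbb R^2}\hat u\,dx=J(B)$. ∎

Case (a) covers the two-dimensional example of [6]. If $f\ge0$ everywhere, then $J\ge0$ and the empty set is optimal. So blow-up occurs for every smooth $f$ for which the problem is nontrivial.

## 3. Shape Calculus in Complex Form

We identify $\mathbb R^2$ with $\mathbb C$ and let $\Omega$ be smooth and simply connected. The unit tangent is $\tau=i\nu=e^{i\theta}$, so that $\kappa=\partial_\tau\theta$. Put
$$
m=(1+\lambda)\operatorname{div}V,\qquad \omega=\tfrac12\operatorname{curl}V .
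$$
The differential equation in (2.1) and its divergence read
$$
2\partial_{\bar z}(m+i\omega)=\delta V,\qquad \Delta m=\frac{\delta}{1+\lambda}\,m. \tag{3.1}
$$
We write $D_t$ for the time derivative along a trajectory of (1.1), and $L$ for the factor by which $\Phi_t$ stretches arc length on $\partial\Omega_0$.

**Lemma 3.1.** *On the boundary we have $\partial_\tau V=(m-G+i\omega)\tau$ and*
$$
D_t\log L=m-G,\qquad D_t\theta=\omega,\qquad D_t\kappa=\partial_\nu m-\kappa m+\kappa G-\delta V\cdot\nu. \tag{3.2}
$$

*Proof.* By the boundary condition, $\nu$ is an eigenvector of $\operatorname{sym}DV$ with eigenvalue $G-\lambda\operatorname{div}V$. Hence $\tau$ is an eigenvector with eigenvalue $m-G$. This proves the first three identities. They imply $D_t\kappa=\partial_\tau\omega-\kappa(m-G)$. Finally, the normal component of the first equation in (3.1) is $\partial_\nu m-\partial_\tau\omega=\delta V\cdot\nu$. ∎

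For $c\in\mathbb C$, let $[c]$ denote the symmetric, trace-free matrix $v\mapsto c\bar v$. Then $S=[\nabla u\,\nabla p]$, with the complex product of the two gradients. Since $\partial_z(\nabla u\,\nabla p)=\frac12(\nabla u-f\nabla p)$, the function $\nabla u\,\nabla p-\Theta$ is antiholomorphic in $\Omega$, where
$$
\Theta(z)=\frac1{2\pi}\int_\Omega\frac{(\nabla u-f\nabla p)(\xi)}{\bar z-\bar\xi}\,dx(\xi).
$$
Let $V_1$ be an antiholomorphic primitive, so that $DV_1=\sigma(DV_1)=S-[\Theta]$. For $z_0\in\partial\Omega$ we define
$$
U=V-V_1,\qquad U_{z_0}(z)=U(z)-\Theta(z_0)\,\bar z .
$$

**Lemma 3.2.** *The fields $V$, $U$ and $U_{z_0}$ have the same divergence and curl. Along $\partial\Omega$,*
$$
dV=-G\,dz+dU-\Theta\,d\bar z. \tag{3.3}
$$
*With $R_{z_0}=[\Theta-\Theta(z_0)]+(fp-u)I$, we have for all $W\in H^1(\Omega)^2$*
$$
\int_\Omega\sigma(DU_{z_0}):DW\,dx=\int_\Omega R_{z_0}:DW+Z\cdot W\,dx. \tag{3.4}
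$$

*Proof.* Antiholomorphic fields are free of divergence and curl. On the boundary, $\nabla u\,\nabla p=G\nu^2$ and $\nu^2\,d\bar z=-dz$, which gives (3.3). Equation (3.4) follows from (2.2). ∎

**Lemma 3.3.** *Let $c_\lambda=2(1+\lambda)/(1+2\lambda)$ and $\tilde m=m+c_\lambda(u-fp)$. For every $W$ holomorphic near $\overline\Omega$,*
$$
\int_\Omega\tilde m\operatorname{Re}W'\,dx=\frac{c_\lambda}2\int_\Omega Z\cdot W\,dx. \tag{3.5}
$$

*Proof.* Insert $W$ into (2.2) and use $\operatorname{sym}DW=(\operatorname{Re}W')I$, $\operatorname{tr}S=0$ and $\operatorname{tr}\sigma(DV)=(1+2\lambda)\operatorname{div}V$. ∎

## 4. Investigation of the Shape Gradient

We fix an expanding domain $\Omega_*$. There is $r_0>0$, depending only on $\Omega_*$, with the following property. If $\|h\|_{C^1}$ is small and $z_0\in\partial\Omega$, then $\partial\Omega\cap B_{r_0}(z_0)$ is a graph of slope at most $1/2$ over the tangent at $z_0$. Enlarging $M$ only strengthens Theorem 2.4, so we assume $M\ge4/r_0$.

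From now on $\Omega\in\mathcal A:=\mathcal A(\gamma,2M)$, where $\gamma$ will be decreased finitely many times. Unless stated otherwise, constants $c,C>0$ depend only on $f,\lambda,\delta,\Omega_*$ and $M$.

Along a boundary arc $\Gamma$ of length $\ell$, the angle $\theta$ changes by at most $C(\gamma+\ell)$. Since $|\kappa|=2\kappa^+-\kappa$, it follows that
$$
\operatorname{osc}_\Gamma\theta\le\int_\Gamma|\kappa|\,ds\le C(\gamma+\ell). \tag{4.1}
$$

**Lemma 4.1.** *The functions $u,p,V$ are uniformly bounded in $W^{1,16}(\Omega)$, and hence in $C^{0,7/8}(\overline\Omega)$. Pulled back to $\Omega_*$, they converge in $W^{1,16}$ to their counterparts $u_*,p_*,V_*$ as $\gamma\to0$, uniformly over $\mathcal A$. Moreover, $\Theta$ and $Z$ are bounded in $C^{0,1/2}(\overline\Omega)$, and $|R_{z_0}(z)|\le C|z-z_0|^{1/2}$.*

*Proof.* Moving points along $\nu_*$ with a cutoff yields a diffeomorphism $\Omega_*\to\Omega$ within $C\gamma$ of the identity in $C^1$. On the smooth domain $\Omega_*$, the weak Dirichlet Laplacian and the weak operator in (2.1) are isomorphisms in the $W^{1,q}$ setting for $1<q<\infty$. The pulled-back operators differ from them by $O(\gamma)$ in norm. We apply a Neumann series with $q=32$ to $u$ and $p$, and then with $q=16$ to (2.2). Finally, the integral operator defining $\Theta$ is bounded from $L^4$ to $C^{0,1/2}$. ∎

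### 4.1. The Normal Force

Fix $z_*\in\Omega_*$. Let $w:\Omega\to\mathbb D$ be the conformal map onto the unit disk with $w(z_*)=0$ and $w'(z_*)>0$. On the boundary we write $w=e^{i\alpha}$.

**Lemma 4.2.** *There is $\ell_0>0$ such that the following holds.*

*(a) On $\partial\Omega$, both $\partial_\nu u$ and $\partial_\nu p$ lie between $c|w'|$ and $C|w'|$, and $\int_{\partial\Omega}|w'|^2ds\le C$. A boundary arc $\Gamma$ of length $\ell$ satisfies $c\ell^2\le|w(\Gamma)|\le C\ell^{1/2}$.*

*(b) For $z\in\partial\Omega$,*
$$
\Big|\log|w'(z)|-\frac1\pi\int_{\partial\Omega}\log\frac2{|w(z)-w(\xi)|}\,\kappa^-(\xi)\,ds(\xi)\Big|\le C .
$$

*(c) If $\Gamma$ has length $\ell\le\ell_0$, then $\int_\Gamma|w'|^2ds\le C\ell\min_\Gamma|w'|^2$.*

*(d) If in addition $\int_\Gamma\kappa^-ds\ge b\pi$ with $0<b\le1$, then $G\ge c\,\ell^{-\beta_1(b)}$ on $\Gamma$, where*
$$
\beta_1(b):=\frac{2b}{1+b}.
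$$

*Proof.* (a) Let $F=w^{-1}$, and let $F_*$ be the corresponding map for $\Omega_*$. As $\gamma\to0$, Radó's theorem [20, Chapter 2] gives $F\to F_*$ uniformly on $\overline{\mathbb D}$. Since $\arg F'=\theta-\alpha-\pi/2$ on the circle, also $\arg(F'/F_*')\to0$ uniformly.

By Zygmund's theorem [7, Chapter III], the conjugate $\tilde v$ of a function $v$ with $q\|v\|_\infty\le1$ satisfies $\int e^{q|\tilde v|}d\alpha\le C$. Together with the $L^2$-continuity of conjugation, this gives $(F'/F_*')^{\pm1}\to1$ in $L^8(\partial\mathbb D)$, and thus in $L^8(\mathbb D)$.

Now $-\Delta(u\circ F)=(f\circ F)|F'|^2$, so $u\circ F\to u_*\circ F_*$ in $W^{2,4}(\mathbb D)\subset C^1(\overline{\mathbb D})$. The same holds for $p$. Both limits have positive normal derivatives, by Hopf's lemma and because $G>0$ on $\partial\Omega_*$. This proves the first claim. The others follow from $ds=|F'|\,d\alpha$ and the Cauchy–Schwarz inequality.

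(b) Conjugating $\arg F'$ yields the Schwarz–Christoffel formula
$$
\log|w'(z)|=-\log F'(0)+\frac1\pi\int_{\partial\Omega}\log|w(z)-w(\xi)|\,\kappa(\xi)\,ds(\xi).
$$
The contribution of $\kappa^+\le2M$ is bounded because $F'$ is bounded in $L^2(\partial\mathbb D)$. Also $\int\kappa^-ds\le C$ by (4.1).

(c) Let $\Gamma'$ be the concentric arc of length $3\ell_0$. By (4.1), the measure $\kappa^-ds/\pi$ has mass $b'\le1/2$ on $\Gamma'$ if $\ell_0$ and $\gamma$ are small. For $z\in\Gamma$, the part of the integral in (b) outside $\Gamma'$ is bounded by (a). Thus, on $I=w(\Gamma)$, the function $|w'|\circ F$ is comparable to a weighted geometric mean of the functions $\zeta\mapsto|\zeta-w(\xi)|^{-b'}$, $\xi\in\Gamma'$.

Each of these functions has mean value on $I$ at most $C$ times its minimum on $I$. By Hölder's inequality the geometric mean inherits this property. Hence
$$
\int_\Gamma|w'|^2ds=\int_I|w'|\circ F\,d\alpha\le C|I|\min_\Gamma|w'| .
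$$
Combined with $|I|^2\le\ell\int_\Gamma|w'|^2ds$, this gives $|I|\le C\ell\min_\Gamma|w'|$, and (c) follows.

(d) The integrand in (b) is nonnegative, so $\min_\Gamma|w'|\ge c|I|^{-b}\ge c\,(\ell\min_\Gamma|w'|)^{-b}$. Now use $G\ge c|w'|^2$. ∎

### 4.2. Positivity of the Divergence

The next lemma shows that $\operatorname{div}V$ remains positive at all distances from the boundary below a fixed one. The proof is an excess decay iteration of Campanato type; compare [8].

**Lemma 4.3.** *There are $\vartheta\in(0,1/8]$ and $r_1>0$ such that*
$$
m(z)\ge c\,\operatorname{dist}(z,\partial\Omega)^{1/8}\qquad\text{if }z\in\Omega,\ \operatorname{dist}(z,\partial\Omega)\le r_1/2. \tag{4.2}
$$
*Moreover, let $z_0\in\partial\Omega$ and $r_j=\vartheta^{j-1}r_1$, and let $\eta_j$ be the oscillation of $\theta$ on $\partial\Omega\cap B_{r_j}(z_0)$. There are matrices $A_j$ with $s_j:=\operatorname{tr}A_j>0$ such that the numbers*
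$$
X_j:=r_j^{-1}\|DU_{z_0}-A_j\|_{L^2(\Omega\cap B_{r_j}(z_0))}
$$
*satisfy $|A_1|+X_1\le C$ and*
$$
X_{j+1}\le\vartheta^{1/2}X_j+C\big(\eta_js_j+r_j^{1/2}\big),\qquad |A_{j+1}-A_j|\le C\big(X_j+\eta_js_j+r_j^{1/2}\big). \tag{4.3}
$$

*Proof.* We choose the $A_j$ in the space $\mathcal T=\{A:\sigma(A)\nu(z_0)=0\}$. For $A\in\mathcal T$ we have $\sigma(A)=(1+2\lambda)(\operatorname{tr}A)\,\tau\otimes\tau$, and thus $|\operatorname{sym}A|\le C|\operatorname{tr}A|$.

*Step 1: one iteration.* Let $A_j\in\mathcal T$ with $s_j>0$ be given, and write $r=r_j$. We subtract the rigid motion $(\operatorname{skew}A_j)z$ from $U_{z_0}$, which leaves (3.4) unchanged. We then flatten the boundary by a shear in the direction $\nu(z_0)$, whose Jacobian is $I+O(\eta_j)$.

On a half-disk of radius $r/2$, the transformed field solves the traction problem with constant coefficients, up to errors caused by the shear, $R_{z_0}$ and $Z$. Write it as $U'+U''$, where $U''$ solves the problem with these errors as data and vanishes on the semicircle. Korn's inequality and Lemma 4.1 give
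$$
r^{-1}\|DU''\|_{L^2}\le Ce,\qquad e:=\eta_j(X_j+s_j)+r^{1/2}.
$$

The field $U'-(\operatorname{sym}A_j)z$ solves the homogeneous system and is traction free on the flat side. Hence its gradient, and $r$ times its second derivatives, are bounded by $C(X_j+e)$ on the half-disk of radius $r/4$. We set $A_{j+1}=\operatorname{skew}A_j+DU'(z_0)\in\mathcal T$ and obtain
$$
|A_{j+1}-A_j|\le C(X_j+e),\qquad X_{j+1}\le C\vartheta X_j+C\vartheta^{-1}e .
$$
Fix $\vartheta$ with $C\vartheta\le\vartheta^{1/2}/2$. Then (4.3) holds provided $\eta_j$ is small, which by (4.1) is the case for small $r_1$ and $\gamma$.

*Step 2: the first radius.* Let $y_0\in\partial\Omega_*$ be the base point of $z_0$, and let $A_*=(DV_*-S_*)(y_0)$. Then $\sigma(A_*)\nu_*(y_0)=0$ and $\operatorname{tr}A_*=\operatorname{div}V_*(y_0)\ge c$. Let $A_1\in\mathcal T$ be the conjugate of $A_*$ by the rotation taking $\nu_*(y_0)$ to $\nu(z_0)$.

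Since $DU_{z_0}=DV-S+[\Theta-\Theta(z_0)]$, Lemma 4.1 gives $X_1\le Cr_1^{1/2}+o(1)$ as $\gamma\to0$ with $r_1$ fixed. Given $\varepsilon>0$, we can therefore choose first $r_1$ and then $\gamma$ such that $\eta_j\le\varepsilon^2$ for all $j$, and such that
$$
X_j\le\varepsilon s_j,\qquad r_j^{1/2}\le\varepsilon^2s_j \tag{4.4}
$$
holds for $j=1$.

*Step 3: induction.* By (4.3) and (4.4),
$$
|s_{j+1}/s_j-1|\le C\varepsilon,\qquad X_{j+1}\le(\varepsilon/2+C\varepsilon^2)s_j .
$$
For small $\varepsilon$, (4.4) therefore holds for all $j$, and $s_j\ge c(1-C\varepsilon)^j\ge c\,r_j^{1/8}$.

Let $d=\operatorname{dist}(z,\partial\Omega)\in(r_{j+1}/2,r_j/2]$, and let $z_0$ be a nearest boundary point. By (4.4), the mean of $\operatorname{div}V$ over $B_d(z)$ is at least $s_j-CX_j\ge s_j/2$. By the second equation in (3.1), this mean equals $\operatorname{div}V(z)$ times a factor in $[1,2]$ if $r_1$ is small. This proves (4.2). ∎

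## 5. A One-Sided Curvature Bound

In (3.2) the term $\kappa G$ increases positive curvature, and $G$ is not uniformly bounded on $\mathcal A$. We show that at a maximum of $\kappa$ this term is dominated by a nonlocal term of the opposite sign.

**Proposition 5.1.** *Let $\Omega\in\mathcal A$, and suppose that $\kappa$ attains its maximum at $z_0$, with $\kappa(z_0)\ge M$. Then*
$$
\partial_\nu m-\kappa m+\kappa G\le C\qquad\text{at }z_0 .
$$

*Proof.* The osculating disk at $z_0$ has radius at most $r_0/4$. Comparing the two graphs over the tangent shows that it lies in $\Omega$. After a similarity with ratio in $[M,2M]$, it is $\mathbb D$ and $z_0=1$. This only changes constants in (3.5) and in the estimates of Section 4.

For a small fixed $\varphi_0$, the part of $\Omega\setminus\mathbb D$ near $1$ is
$$
\Sigma=\{re^{i\varphi}:|\varphi|<\varphi_0,\ 1\le r<1+g(\varphi)\},
$$
where $g\ge0$, $g(0)=0$, and $|g'|\le1/2$ by (4.1). The curvatures agree at $1$, so $g=O(|\varphi|^3)$ with a constant depending on $\Omega$. Hence
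$$
P=\int_{-\varphi_0}^{\varphi_0}\frac{g^{17/8}}{\varphi^4}\,d\varphi,\qquad Q=\int_{-\varphi_0}^{\varphi_0}\frac{g^{7/8}}{\varphi^2}\,d\varphi
$$
are finite. Hölder's inequality gives
$$
Q\le P^{7/17}\Big(\int_{-\varphi_0}^{\varphi_0}|\varphi|^{-3/5}d\varphi\Big)^{10/17}\le CP^{7/17}. \tag{5.1}
$$
By Lemma 4.1, $|u|+|p|\le Cg^{7/8}$ on the corresponding arc of $\partial\mathbb D$. The Poisson representation in $\mathbb D$ therefore yields
$$
|\nabla u(1)|+|\nabla p(1)|\le C(1+Q). \tag{5.2}
$$

We apply (3.5) to $W_\rho(z)=K(\rho z)/\rho$ and let $\rho\uparrow1$, where
$$
K(z)=\frac1{(1-z)^2}-\frac3{1-z}+\frac z2,\qquad K'(z)=-\frac12+\sum_{n\ge1}(n^2-1)z^n\quad\text{in }\mathbb D .
$$
The pole $1/\rho$ lies on the exterior normal at $1$, so $|1-\rho z|\ge c|1-z|$ on $\Omega$.

*The integral over $\mathbb D$.* For harmonic $v\in C^1(\overline{\mathbb D})$, the power series gives
$$
\int_{\mathbb D}v\operatorname{Re}W_\rho'\,dx=\frac\pi2\big(\rho\,\partial_rv(\rho)-v(\rho)\big).
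$$
By (3.1) and Lemma 4.1, $\Delta\tilde m$ is bounded in $L^4$. Its Green potential in $\mathbb D$ is thus bounded in $C^{1,1/2}$. Subtracting the first-order Taylor polynomial of this potential at $1$, we can write $\tilde m=v+v_1$, with $v$ harmonic and $|v_1|\le C|1-z|^{3/2}$. Since $|W'_\rho|\le C|1-z|^{-3}$, we obtain
$$
\lim_{\rho\uparrow1}\int_{\mathbb D}\tilde m\operatorname{Re}W_\rho'\,dx\ge\frac\pi2(\partial_\nu\tilde m-\tilde m)(1)-C. \tag{5.3}
$$

*The integral over $\Omega\setminus\mathbb D$.* The function $|1-z|^{-3}$ is integrable on $\Sigma$, so we may pass to the limit under the integral sign. Put
$$
\zeta=\zeta_1+i\zeta_2=\frac{1+z}{2(1-z)},\qquad \zeta_1=\frac{1-|z|^2}{2|1-z|^2},\qquad \zeta_2=\frac{\operatorname{Im}z}{|1-z|^2}.
$$
Then $K'=2\zeta^3-\frac32\zeta$. On $\Sigma$ we have $\zeta_1\le0$ and $|\zeta_1|\le|\zeta_2|$, and $|1-z|$ is comparable to $|\varphi|$. Hence
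$$
\operatorname{Re}K'=|\zeta_1|\big(6\zeta_2^2+\tfrac32-2\zeta_1^2\big)\ge c\,\frac{r-1}{\varphi^4}\qquad\text{on }\Sigma .
$$
By (4.2) and $|u-fp|\le C\operatorname{dist}(\cdot,\partial\Omega)^{7/8}$, we also have $\tilde m\ge c(1+g-r)^{1/8}$ on $\Sigma$ if $\varphi_0$ is small. On the rest of $\Omega\setminus\mathbb D$, the kernel is bounded and $\tilde m$ is bounded in $L^1$. Integration in $r$ gives
$$
\int_{\Omega\setminus\mathbb D}\tilde m\operatorname{Re}K'\,dx\ge cP-C. \tag{5.4}
$$

*The right hand side of (3.5).* We have $|Z-Z(1)|\,|W_\rho|\le C|1-z|^{-3/2}$ and $\int_{\mathbb D}W_\rho\,dx=\pi K(0)/\rho$. Moreover, $\int_{\Omega\setminus\mathbb D}|W_\rho|\,dx\le C(1+Q)$. So the right hand side is at most $C(1+Q)$.

With (5.3) and (5.4), this shows in the original scale that
$$
\partial_\nu\tilde m-\kappa\tilde m\le-cP+C(1+Q)\qquad\text{at }z_0 .
$$
At this point $\tilde m=m$. By (5.2), $|\partial_\nu(\tilde m-m)|\le C(1+Q)$ and $G\le C(1+Q)^2$. Using (5.1), we conclude
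$$
\partial_\nu m-\kappa m+\kappa G\le-cP+C+CP^{14/17}\le C. \qquad∎
$$

**Corollary 5.2.** *For each sufficiently small $\gamma$ there are $\gamma_0,T_0>0$ such that $\Omega_0\in\mathcal A(\gamma_0,M)$ implies $\Omega_t\in\mathcal A$ for all $t<\min\{T_0,T^*(\Omega_0)\}$. For these times, the height functions satisfy $\|h(t)-h(0)\|_\infty\le Ct$.*

*Proof.* As long as $\Omega_t\in\mathcal A$, Lemma 4.1 gives $|V|\le C$. Thus $\|h(t)-h(0)\|_\infty\le Ct$. The bound $\kappa\le2M$ implies $h''\ge-C$, and therefore
$$
\|h'(t)\|_\infty\le C\|h(t)\|_\infty^{1/2}\le C(\gamma_0+t)^{1/2}.
$$
The function $t\mapsto\max\kappa$ is locally Lipschitz. Almost everywhere, its derivative equals $D_t\kappa$ at a maximum point. By (3.2) and Proposition 5.1, $\max\kappa\le M+Ct$. For small $\gamma_0$ and $T_0$, both inequalities defining $\mathcal A$ thus remain strict, and the claim follows by continuity. ∎

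## 6. Collapse of a Notch

### 6.1. The Traction-Free Part Is Less Singular

Consider a sector of opening $(1+b)\pi$. The stress of a traction-free Lamé field in it is given by an Airy function, which is biharmonic and clamped on both sides. We use the following result of Kondrat'ev theory; see [16], [11, Chapter 7] and [22].

> Let $0<\beta<1$, and suppose that
> $$\sin^2\big(\Lambda(1+b)\pi\big)=\Lambda^2\sin^2(b\pi) \tag{6.1}$$
> has no root with $0<\operatorname{Re}\Lambda\le1-\beta$. Then every $H^1$ field $W$ which solves $\operatorname{div}\sigma(DW)=0$ near the vertex, with zero traction on the sides, satisfies $\|\operatorname{sym}DW\|_{L^2(B_r)}=O(r^{1-\beta})$ as $r\to0$.

Here the norm is taken over the part of $B_r$ inside the sector.

**Lemma 6.1.** *There is $b_0\in(0,1/4)$ such that, for $0<b\le b_0$, equation (6.1) has exactly one root with $0<\operatorname{Re}\Lambda<1$. This root is $1-\beta_2(b)$, where $0<\beta_2(b)<\beta_1(b)$. With $\beta_2(0)=0$, the function $\beta_2$ is continuous on $[0,b_0]$.*

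*Proof.* The function
$$
\beta\mapsto\sin\big((1-\beta)(1+b)\pi\big)-(1-\beta)\sin(b\pi)
$$
equals $-2\sin(b\pi)<0$ at $\beta=0$, and $\beta_1(b)\sin(b\pi)>0$ at $\beta=\beta_1(b)$. So it has a zero $\beta_2(b)$ in between.

For $b=0$, the roots of (6.1) with $|\operatorname{Re}\Lambda-\frac12|\le1$ are $0$ and $1$, both double. For small $b$ there are no roots with large imaginary part in this strip. By Rouché's theorem there are again four roots, and they depend continuously on $b$. They are the double root $0$, the root $1$, and $1-\beta_2(b)$. ∎

**Lemma 6.2.** *Let $b_+\le b_0$ and $\max_{[0,b_+]}\beta_2<\beta<1$. Let $\Omega\in\mathcal A$. Suppose that, in some Cartesian coordinates, $\Omega\cap(-3r_*,3r_*)^2$ is the region below the graph of a function $H$ with $|H(0)|\le r_*$ and $|H'|\le\tan(b_+\pi/2)$. Then*
$$
|U(z)-U(z')|\le C|z-z'|^{1-\beta}
$$
*for all points $z,z'$ of the graph over $[-r_*,r_*]$. Here $C$ also depends on $b_+$, $\beta$ and $r_*$, but not on $\Omega$.*

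*Proof.* Let $z_0=(x_0,H(x_0))$ be such a point. For $r\le r_*$ put
$$
E(r)=\max\big\{1,\ r^{-1}\|\operatorname{sym}DU_{z_0}\|_{L^2(\Omega\cap B_r(z_0))}\big\}.
$$
Call $r$ *$\eta$-good* if $r\le\eta$ and $H'$ oscillates by at most $\eta$ on each of the two intervals $\eta r\le\pm(x-x_0)\le r$. We claim that there is $\eta>0$, independent of $\Omega$ and $z_0$, such that each $\eta$-good $r$ admits an integer $k\in[1,1/\eta]$ with
$$
E(2^{-k}r)\le2^{k\beta}E(r). \tag{6.2}
$$

Suppose not, and take counterexamples with $\eta_n\to0$ and radii $\rho_n\to0$. We translate $z_0$ to the origin, dilate by $1/\rho_n$, and divide $U_{z_0}$ by $\rho_nE(\rho_n)$. Since $H''\ge-C$, a subsequence of the rescaled graphs converges uniformly to a convex function which is linear on each side of $0$. The limit domain is a sector of opening $(1+b)\pi$ with $0\le b\le b_+$.

Korn's inequality and the extension theorem hold uniformly on the rescaled domains. After subtracting rigid motions and extending, a subsequence of the fields $W_n$ converges to some $W$, weakly in $H^1(B_1)$ and strongly in $L^2(B_1)$. The rescaled data in (3.4) tend to zero uniformly. Hence $W$ is a traction-free solution in the sector.

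Testing the equations with $\chi^2W_n$ and $\chi^2W$, where $\chi\in C_c^\infty(B_1)$, shows that the energies $\int\chi^2\sigma(DW_n):DW_n\,dx$ converge to that of $W$. The failure of (6.2) thus gives
$$
\|\operatorname{sym}DW\|_{L^2(B_{2^{1-k}})}\ge c\,2^{-k(1-\beta)}\qquad\text{for all }k\ge1 .
$$
This contradicts the sector estimate for an exponent between $\beta_2(b)$ and $\beta$. The claim is proved.

The total variation of $H'$ is bounded, because $H'$ is bounded and $H''\ge-C$. Each $x$ lies in at most $1+\log_2(1/\eta)$ of the sets $\{\eta r\le|x-x_0|\le r\}$ with $r=2^{-j}r_*$. Hence only a bounded number of these radii fail to be $\eta$-good. At those radii we use $E(r/2)\le2E(r)$, and at the others we use (6.2). This gives $E(r)\le Cr^{-\beta}$.

By Korn's inequality there are skew matrices $A_r$ with $r^{-1}\|DU-A_r\|_{L^2(\Omega\cap B_r(z_0))}\le Cr^{-\beta}$. Then $|A_r-A_{r/2}|\le Cr^{-\beta}$, and summation gives $|A_r|\le Cr^{-\beta}$. Poincaré's inequality and a second summation show that the mean of $U$ over $\Omega\cap B_r(z_0)$ differs from $U(z_0)$ by at most $Cr^{1-\beta}$. Comparing these means for two nearby boundary points finishes the proof. ∎

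### 6.2. The Lifespan Tends to Zero

We now prove the first assertion of Theorem 2.4. The limit of the height functions is semiconvex and not $C^1$, so the limit domain has a re-entrant corner. Choose Cartesian coordinates centered at this corner, with the $y$-axis along the exterior bisector. Near the origin, the limit domain lies below the graph of a semiconvex function $H_\infty$ with one-sided slopes $H_\infty'(0\pm)=\pm\tan(b\pi/2)$. If $\gamma_0$ is small, then $0<b<b_0$.

By Lemma 6.1 and the monotonicity of $\beta_1$, we can choose $0<b_-<b<b_+\le b_0$ and $\beta$ such that
$$
\max_{[0,b_+]}\beta_2<\beta<\beta':=\beta_1(b_-).
$$
Put $a_\pm=\tan(b_\pm\pi/2)$, and fix $a_1$ with $a_-<a_1<\tan(b\pi/2)$. Choose $r_*$ so small that, for $0<|x|\le4r_*$, we have $H_\infty(x)>a_1|x|$ and $|H'_\infty(x)|$ stays below a constant less than $a_+$. We also require $4r_*\le\ell_0$.

By Corollary 5.2 and semiconvexity, there is $T_1\in(0,T_0]$ such that the following holds for all large $n$ and all $t<\min\{T_1,T^*(\Omega^n)\}$.

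- Near the origin, $\partial\Omega_t$ is the graph of a function $H(\cdot,t)$ which satisfies the assumptions of Lemma 6.2 and $H_{xx}\ge-C$.
- For $|a|\le a_1$, the minimum $q(a,t)=\min_{|x|\le r_*}\big(H(x,t)-ax\big)$ is attained only at interior points.

In the rest of this section, constants may depend on these choices, but not on $n$ or $t$.

For $a\in[a_-,a_1]$ we measure the width of the rounded tip by
$$
N(a,t)=2q(0,t)-q(a,t)-q(-a,t).
$$
All three minima vanish for $H_\infty$. Hence $N_0:=N(a_1,0)\to0$ as $n\to\infty$.

Let $x_-<x_0<x_+$ be minimizers for $-a$, $0$ and $a$. They are distinct because $H_x$ takes the values $-a,0,a$ there. Let $z_-,z_0,z_+$ be the corresponding boundary points, and put $\ell=x_+-x_-$. Since $x_0$ is not a minimizer for $\pm a$, and since $H(x_0)\le H(x_\pm)$, we have
$$
0<N\le a\ell\le\ell. \tag{6.3}
$$
Define $e=a+H_x$ on $(x_-,x_0)$ and $e=a-H_x$ on $(x_0,x_+)$. Then
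$$
\int_{x_-}^{x_+}e\,dx=N,\qquad e\ge-C\ell, \tag{6.4}
$$
where the inequality follows from $H_{xx}\ge-C$.

Let $a(t)$ be a $C^1$ function with values in $[a_-,a_1]$. The three minima are locally Lipschitz in $t$. For almost every $t$, they can be differentiated with the minimizers held fixed. Writing $V=(V^x,V^y)$, we have $H_t=V^y-H_xV^x$. For $N=N(a(t),t)$ we obtain
$$
\dot N=\dot a\,\ell-\big[V^y-aV^x\big]_{z_0}^{z_+}+\big[V^y+aV^x\big]_{z_-}^{z_0}.
$$
We insert (3.3) and use Lemma 6.2 and the boundedness of $\Theta$:
$$
\dot N\le\dot a\,\ell-\int_{x_-}^{x_+}G\,e\,dx+C\ell^{1-\beta}.
$$
On the arc between $z_-$ and $z_+$ we have $\int\kappa^-ds\ge2\arctan a\ge b_-\pi$. By Lemma 4.2, $G\ge c\,\ell^{-\beta'}$ on this arc and $\int G\,ds\le C$. With (6.4), we arrive at
$$
\dot N\le\dot a\,\ell-cN\ell^{-\beta'}+C_1\ell^{1-\beta}. \tag{6.5}
$$

To absorb the last term we let the slope decrease. Define $a$ by
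$$
\dot a=-2C_1N(a,t)^{-\beta},\qquad a(0)=a_1,
$$
for as long as $a>a_-$ and $t<\min\{T_1,T^*(\Omega^n)\}$. By (6.3), (6.5) and the weighted inequality of arithmetic and geometric means,
$$
\dot N\le-C_1N^{-\beta}\ell-cN\ell^{-\beta'}\le-cN^{1-\beta''},\qquad \beta'':=\frac{\beta'(1+\beta)}{1+\beta'}.
$$
Since $\beta'>\beta$, we have $\beta''>\beta$. As $N$ stays positive, integration gives
$$
t\le CN_0^{\beta''},\qquad a_1-a(t)\le C\int_0^tN^{\beta''-\beta-1}(-\dot N)\,dt'\le CN_0^{\beta''-\beta}.
$$
For large $n$, the first bound is smaller than $T_1$ and the second is smaller than $a_1-a_-$. So the construction can only end at $T^*(\Omega^n)$, and
$$
T^*(\Omega^n)\le CN_0^{\beta''}\to0 .
$$
Assertion (i) of Theorem 2.4 now follows from Corollary 5.2 and Lemma 4.1.

## 7. Degeneration of the Deformation

### 7.1. Continuous Setting

It remains to prove assertion (ii). Let $\Omega_0\in\mathcal A(\gamma_0,M)$ with $T^*=T^*(\Omega_0)<T_0$.

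**Lemma 7.1.** *The supremum of $|w'|$ over $\partial\Omega_t$ and $t<T^*$ is infinite.*

*Proof.* Suppose that it is finite. In this proof, constants may depend on this bound and on $\Omega_0$. On the boundary, $|w(z)-w(\xi)|\le C|z-\xi|$. For the oscillations in Lemma 4.3, Lemma 4.2(b) therefore yields
$$
\sum_j\eta_j\le C\int_{\partial\Omega}\Big(1+\log^+\frac1{|\xi-z_0|}\Big)|\kappa(\xi)|\,ds(\xi)\le C .
$$
Summing the inequalities (4.3) gives $s_{k+1}\le C+C\sum_{j\le k}\eta_js_j$. By the discrete Gronwall lemma, $s_j\le C$.

Let $Q(t)$ be $1$ plus the $C^{0,1/4}$-seminorm of $\theta$ on arcs of $\partial\Omega_t$. Then $\eta_j\le CQr_j^{1/4}$. Since $DU_{z_0}$ is continuous on $\overline\Omega$, (4.3) gives
$$
X_j+|A_j-DU_{z_0}(z_0)|\le CQr_j^{1/4}.
$$
In particular, $0\le m\le C$ on the boundary. Comparing the skew parts for two boundary points on overlapping balls, we also find that the $C^{0,1/4}$-seminorm of $\omega$ on $\partial\Omega_t$ is at most $CQ$.

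As $m$ and $G$ are bounded, (3.2) shows that $L$ and $1/L$ are bounded. The equation $D_t\theta=\omega$ then gives $Q(t)\le C+C\int_0^tQ\,dt'$, so $Q$ is bounded.

The domains are thus uniformly of class $C^{1,1/4}$. By Schauder estimates, $V$ is bounded in $C^{1,1/4}(\overline\Omega_t)$. Hence $\Phi_t$ stays uniformly bi-Lipschitz and converges in $\mathcal O$ as $t\uparrow T^*$. This contradicts the maximality of $T^*$. ∎

The next lemma says that the harmonic measure of a material arc grows at most at a bounded rate. Therefore $|w'|$ can only become large where the boundary has been compressed.

**Lemma 7.2.** *If $\gamma$ is small, then $D_t\log(L|w'|)\le C$ on the boundary as long as $\Omega_t\in\mathcal A$.*

*Proof.* Fix $t$ and $z_0\in\partial\Omega_t$. We first remove a holomorphic part from $V$. Extend $\delta V/2$ to a compactly supported $C^{0,1/2}$ field, and let $\psi$ be its Cauchy transform. Then $\|\psi\|_{C^{1,1/2}(\overline\Omega)}\le C$, and $m+i\omega-\psi$ is holomorphic by (3.1). Define a holomorphic function $\phi$ by
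$$
\phi(z_0)=V(z_0),\qquad \phi'=m+i\omega-\psi+\psi(z_0)+c_0(z-z_0),
$$
where $c_0\in\mathbb C$ is chosen so that $\phi(z_*)=0$. By Lemma 4.1 and Morrey's inequality, $c_0$ and $\phi$ are bounded. By Lemma 3.1, the field $Y=V-\phi$ satisfies, with uniform constants,
$$
|Y|\le C,\qquad Y(z_0)=0,\qquad \partial_\tau Y=-G\tau+O(|z-z_0|). \tag{7.1}
$$

Differentiating $\log w=i\alpha$ along boundary trajectories gives
$$
iD_t\alpha=\Psi+Y\frac{w'}w,\qquad \Psi=\frac{\partial_tw+\phi w'}w .
$$
The function $\Psi$ is holomorphic in $\Omega_t$, since its numerator vanishes at $z_*$. On the boundary, $w'/w=|w'|\bar\nu$. Hence
$$
\operatorname{Re}\Psi=-|w'|\,Y\cdot\nu,\qquad D_t\alpha=\operatorname{Im}\Psi+|w'|\,Y\cdot\tau .
$$
By (7.1), the boundary values of $\operatorname{Re}\Psi$ vanish to second order at $z_0$. Moreover, $L|w'|$ is the derivative of $\alpha$ with respect to the initial arc length. The Cauchy–Riemann equations and the Poisson formula therefore give, at $z_0$,
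$$
D_t\log(L|w'|)=\partial_\alpha D_t\alpha=-G(z_0)+\frac1\pi\int_{\partial\Omega_t}\frac{(Y\cdot\nu)\,|w'|^2}{|w-w(z_0)|^2}\,ds. \tag{7.2}
$$

Let $s$ denote arc length from $z_0$, in either direction. For small $r$, Lemma 4.2(a) and (c) imply
$$
\int_0^rG\,ds\le Cr\,G(z_0),\qquad \int_{r/2}^{r}\frac{|w'|^2}{|w-w(z_0)|^2}\,ds\le\frac Cr .
$$
By (7.1), the first of these bounds and Fubini's theorem,
$$
|Y\cdot\nu|(r)\le\int_0^rG(s)\,|\theta(r)-\theta(s)|\,ds+Cr^2\le CG(z_0)\int_0^rs\,|\kappa(s)|\,ds+Cr^2 .
$$
We sum over dyadic $r\le\ell_1$ and use (4.1). The part of the integral in (7.2) within arc distance $\ell_1$ of $z_0$ is then at most $C(\gamma+\ell_1)G(z_0)+C$. For small $\gamma$ and $\ell_1$, the first term is absorbed by $-G(z_0)$. The remaining part of the integral is bounded by Lemma 4.2(a). ∎

*Proof of Theorem 2.4(ii).* By Lemmas 7.1 and 4.2(a), $|\nabla u|$ is unbounded. If $\kappa^-$ were bounded, then $|w'|$ would be bounded by Lemma 4.2(a) and (b). So $-\kappa$ is unbounded as well.

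By (4.2), $\operatorname{div}V\ge0$ on the boundary, and hence $\det D\Phi_t\ge1$ on $\partial\Omega_0$. The smallest singular value of $D\Phi_t$ is at most $L$. Lemma 7.2 thus gives
$$
\operatorname{cond}D\Phi_t\ge L^{-2}\ge c\,|w'\circ\Phi_t|^2\qquad\text{on }\partial\Omega_0,
$$
with $c>0$ depending on $\Omega_0$. The right hand side is unbounded by Lemma 7.1. ∎

### 7.2. Discretized Setting

As in [6], we define the quality of a triangulation as the minimum, over its cells, of twice the inradius divided by the circumradius. The next result assumes only locally uniform convergence of the mesh deformations. It does not matter how they are computed.

**Corollary 7.3.** *Let $\Omega_0$ be an initial domain for which Theorem 2.4(ii) holds. Let $\mathcal T_k$ be triangulations whose quality is bounded below, and which cover each compact subset of $\Omega_0$ for large $k$. For each $t<T^*$, let $\Phi_t^k$ be orientation preserving homeomorphisms, affine on the cells of $\mathcal T_k$, which converge to $\Phi_t$ locally uniformly in $\Omega_0$.*

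*Then for every $\varepsilon>0$ there is $t<T^*$ such that the quality of $\Phi^k_t(\mathcal T_k)$ is less than $\varepsilon$ for all large $k$.*

*Proof.* Suppose that $\Phi_t^k(\mathcal T_k)$ has quality at least $\varepsilon$. Then the angles of both triangulations are bounded below. Hence $\operatorname{cond}D\Phi_t^k\le K$ for some $K$ independent of $k$ and $t$, that is, $\Phi^k_t$ is $K$-quasiconformal. A nonconstant, locally uniform limit of $K$-quasiconformal maps is $K$-quasiconformal [18]. It therefore suffices to choose $t<T^*$ with $\sup_{\Omega_0}\operatorname{cond}D\Phi_t>K$. ∎

**Remark 7.4.** Convergence to (1.1) is a hypothesis of Corollary 7.3, and we do not verify it for any particular scheme. The corollary shows that this convergence and uniform mesh quality cannot both be guaranteed for all smooth initial domains. This applies in particular to the restricted gradient method of [6] when mesh size and step size tend to zero.

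## 8. Conclusions

For the planar Poisson model problem, the elasticity shape gradient flow can break down in finite time from smooth initial domains, although it is driven by normal boundary forces only. The breakdown involves no change of topology and is stable under $C^2$-perturbations. It can occur arbitrarily $C^1$-close to a global minimizer. A guarantee of mesh quality for all smooth initial domains must therefore rely on more than the removal of spurious descent directions, for instance on a different inner product, a different motion of the nodes, or remeshing.

Our argument does not determine the shape of the boundary at the singular time. In particular, we do not claim that the first singularity is a corner. It also remains open whether the flow can break down in this way from convex initial domains, and what happens in three dimensions, where the splitting of Section 3 is not available.

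## References

[1] H. Azegami and Z. C. Wu, Domain optimization analysis in linear elastic problems: approach using traction method, *JSME Int. J. Ser. A* 39 (1996), 272–278.

[2] S. Bartels and G. Wachsmuth, Numerical approximation of optimal convex shapes, *SIAM J. Sci. Comput.* 42 (2020), A1226–A1244.

[3] F. Chen, B. Li, J. Li and R. Tang, An inertial minimal-deformation-rate framework for shape optimization, arXiv:2601.22605, 2026.

[4] K. Deckelnick, P. J. Herbert and M. Hinze, Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions, *ESAIM Math. Model. Numer. Anal.* 59 (2025), 1505–1529.

[5] D. G. Ebin and J. Marsden, Groups of diffeomorphisms and the motion of an incompressible fluid, *Ann. of Math.* 92 (1970), 102–163.

[6] T. Etling, R. Herzog, E. Loayza and G. Wachsmuth, First and second order shape optimization based on restricted mesh deformations, *SIAM J. Sci. Comput.* 42 (2020), A1200–A1225; arXiv:1810.10313.

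[7] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[8] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[9] W. Gong, B. Li and Q. Rao, Convergent evolving finite element approximations of boundary evolution under shape gradient flow, *IMA J. Numer. Anal.* 44 (2024), 2667–2697.

[10] W. Gong, C. Ma and Z. Zhang, An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow, arXiv:2604.08917, 2026.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[12] R. Herzog and E. Loayza-Romero, A discretize-then-optimize approach to PDE-constrained shape optimization, *ESAIM Control Optim. Calc. Var.* 30 (2024), article 11.

[13] R. W. Hopper, Plane Stokes flow driven by capillarity on a free surface, *J. Fluid Mech.* 213 (1990), 349–375.

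[14] S. D. Howison and S. Richardson, Cusp development in free boundaries, and two-dimensional slow viscous flows, *European J. Appl. Math.* 6 (1995), 441–454.

[15] J. A. Iglesias, K. Sturm and F. Wechsung, Two-dimensional shape optimization with nearly conformal transformations, *SIAM J. Sci. Comput.* 40 (2018), A3807–A3830.

[16] V. A. Kondrat'ev, Boundary problems for elliptic equations in domains with conical or angular points, *Trans. Moscow Math. Soc.* 16 (1967), 227–313.

[17] A. Laurain and K. Sturm, Distributed shape derivative via averaged adjoint method and applications, *ESAIM Math. Model. Numer. Anal.* 50 (2016), 1241–1267.

[18] O. Lehto and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, 2nd ed., Springer, 1973.

[19] P. I. Plotnikov and J. Sokołowski, Geometric aspects of shape optimization, *J. Geom. Anal.* 33 (2023), article 206.

[20] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

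[21] V. H. Schulz, M. Siebenborn and K. Welker, Efficient PDE constrained shape optimization based on Steklov–Poincaré-type metrics, *SIAM J. Optim.* 26 (2016), 2800–2819.

[22] M. L. Williams, Stress singularities resulting from various boundary conditions in angular corners of plates in extension, *J. Appl. Mech.* 19 (1952), 526–528.
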